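# Marginal Likelihoods and Bayes Rules for Choice of Neighbors in Singular Random Field Models

Claude

*Autonomous unpublished manuscript*

Kashyap, Chellappa, and Ahuja select the neighborhood of a Gaussian autoregressive field on an $N\times N$ grid by expanding the integrated transform-domain likelihood. Their expansion charges $(m+1)\ln N$ for $m$ neighbors. It requires a nonsingular information matrix, and it fails for the isotropic four-neighbor model. We study the correct charge $D\ln N$, assuming continuous positive priors and no spectral factor on the boundary of the parameter region. For every neighborhood that can represent the field, $(m+1)/\sqrt2<D\le m+1$, and for each $m$ the lower bound is attained to within one. We find $D$ exactly for all fields and neighborhoods in the eight-neighbor window, and for contiguous row neighborhoods. On the eight-neighbor window the Bayes rule is consistent up to mirror images. Among all subsets of any finite window that can represent the field, it asymptotically keeps no superfluous neighbor if the reciprocal spectrum is cube-free. Without that condition it can be inconsistent.

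## 1. INTRODUCTION

In an autoregressive image model, each gray level is a weighted sum of neighboring gray levels plus noise. Before such a model is used for coding, restoration, or texture analysis, its neighbors must be selected. Kashyap, Chellappa, and Ahuja [1] treated this as a Bayesian decision problem for the bilateral models of Whittle [2]. Their Theorem 2 expands the log marginal density of the Fourier transforms of the image as a maximized log likelihood minus $\ln N$ per parameter. From it they derive a Bayes rule and a simplified rule of Schwarz type [3].

The expansion is obtained by Laplace's method, so the information matrix must be nonsingular. For bilateral models this fails in important cases. If the weights at $q$ and $-q$ agree for all $q$, an antisymmetric change of the weights alters the spectrum only to second order.

Three lines of later work bear on the problem.

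(1) *Penalized criteria.* Consistency of such criteria for random fields is studied in [4–6], and risk bounds are given in [7]. These results concern the criteria themselves and do not evaluate the marginal likelihood at singular points.

(2) *Singular learning theory.* Watanabe [8] showed that the parameter count must in general be replaced by a real log canonical threshold; see also [9]. The criterion of Drton and Plummer [10] takes these thresholds as input.

(3) *Computation of thresholds.* Values are known for particular families, such as reduced rank regression [11], some Vandermonde singularities [12], and tree models [13]. Kurumadani [14] gives a formula under a nondegeneracy hypothesis. We know of no values or lower bounds for the models of [1].

Our main result, Theorem 2, gives bounds on the threshold for neighborhoods of arbitrary size and shape. The lower bound has the best possible constant, $1/\sqrt2$. The theorem also gives exact values for all $2^8$ classes considered in [1], at every true parameter. We then determine when the Bayes rule discards superfluous neighbors, and construct fields for which it does not.

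Section 2 states the expansion and the main theorem. Section 3 treats the decision rules, and Section 4 shows how they can disagree. Section 5 covers one-sided and row neighborhoods, and Section 6 is a discussion. The longer proofs are in the appendices.

## 2. EXPANSION OF THE MARGINAL DENSITY OF THE TRANSFORMS

Let $Q\subset\mathbb Z^2\setminus\{0\}$ have $m$ elements. The class $Q$ consists of the models

$$y(s)+\sum_{q\in Q}\phi_q\,y(s+q)=\sqrt\rho\,u(s),\tag{2.1}$$

where $u$ is standard Gaussian white noise. We identify a model with the Laurent polynomial

$$P(t)=\rho^{-1/2}\Big(1+\sum_{q\in Q}\phi_qt^q\Big),\qquad t=(t_1,t_2).$$

Put $P^*(t)=P(1/t_1,1/t_2)$. The spectral density is $1/(PP^*)$ on the torus $|t_1|=|t_2|=1$. Let $V_Q$ be the real span of the $t^q$, $q\in Q\cup\{0\}$, and let $\|\cdot\|$ be the Euclidean norm of coefficients. With $p_0$ denoting the constant term of $P$, the parameter region of [1] is

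$$\Theta_Q=\{P\in V_Q:\ |P-p_0|<p_0\text{ on the torus}\}.$$

Each class carries a continuous positive prior density $\pi_Q$ on $\Theta_Q$.

The image is the restriction to an $N\times N$ grid of the stationary field given by some $P_0\in\Theta_{Q_0}$. Here $Q_0\cup\{0\}$ is exactly the support of $P_0$. Put $R_0=P_0P_0^*$ and $z(\lambda)=N^{-1}\sum_se^{-i\lambda\cdot s}y(s)$, where $\lambda$ runs over the $N^2$ Fourier frequencies. As in [1], we use

$$\ell(R)=\frac12\sum_\lambda\Big[\ln\frac{R(e^{i\lambda})}{2\pi}-R(e^{i\lambda})|z(\lambda)|^2\Big],\qquad p(z|Q)=\int_{\Theta_Q}e^{\ell(PP^*)}\pi_Q(P)\,dP.\tag{2.2}$$

Let $\hat\ell_Q=\sup_{\Theta_Q}\ell(PP^*)$. Our results also hold for the periodic version of the field, for which $\ell$ is the exact log likelihood.

The *spectral factors* in class $Q$ form the set

$$F_Q=\{P\in\overline{\Theta}_Q:\ PP^*=R_0\}.$$

This set is finite. Indeed, $R_0$ has finitely many divisors up to units $ct^q$; the support restricts $q$, and the equation fixes $c^2$. Every $P\in F_Q$ has positive real part on the torus. We call $Q$ *correct* if $F_Q\ne\emptyset$. For every class considered we assume

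**(A)** no spectral factor lies on the boundary, that is, $F_Q\subset\Theta_Q$.

For $P\in F_Q$ and $\delta\in V_Q$, write

$$\Phi_P(\delta)=(P+\delta)(P+\delta)^*-R_0=L_P\delta+\delta\delta^*,\qquad L_P\delta=P\delta^*+P^*\delta.\tag{2.3}$$

The information form is proportional to $\int(L_P\delta/R_0)^2d\lambda$. Its corank is therefore $\kappa(P,Q)=\dim\ker L_P$. Put $\kappa_Q=\max_{P\in F_Q}\kappa(P,Q)$.

By resolution of singularities, the set of small $\delta$ with $\|\Phi_P(\delta)\|\le\varepsilon$ has volume of exact order $\varepsilon^{\tau}(\ln1/\varepsilon)^{\mu-1}$, for some $\tau=\tau(P,Q)$ and $\mu=\mu(P,Q)$. Let $D_Q$ be the least $\tau$ over $F_Q$, and let $M_Q$ be the largest $\mu$ among the factors attaining it. Thus $D_Q/2$ is Watanabe's learning coefficient.

**THEOREM 1.** *Assume (A). If $Q$ is correct, then $\hat\ell_Q=\ell(R_0)+O_p(1)$ and*

$$\ln p(z|Q)=\hat\ell_Q-D_Q\ln N+(M_Q-1)\ln\ln N+O_p(1).\tag{2.4}$$

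*Otherwise there is $c>0$ such that $\ln p(z|Q)\le\hat\ell_Q\le\ell(R_0)-cN^2$ with probability tending to one.*

The form of (2.4) is due to Watanabe [8]. Since the pixels are dependent, we give a direct proof in Appendix I. The problem is to find $D_Q$.

Call $R_0$ *cube-free* if no irreducible complex Laurent polynomial divides it three times. This holds whenever $P_0$ has no repeated factor. The *box* of $P$ is the smallest axis-parallel rectangle containing its support. We say that $Q$ is *within one step* of $P$ if $Q$ lies in this box enlarged by one unit on each side. Let $\mathcal W=\{-1,0,1\}^2\setminus\{0\}$ be the eight-neighbor window.

**THEOREM 2.** *Let $Q$ be a correct class with $m$ neighbors, and assume (A).*

*(a) We have*

$$\frac{m+1}{\sqrt2}<D_Q\le m+1-\frac{\kappa_Q}2.\tag{2.5}$$

*Moreover, $D_Q=m+1$ if and only if $\kappa_Q=0$, and then $M_Q=1$.*

*(b) For each $m\ge1$ there is a field with $|Q_0|=m$, satisfying (A), for which $D_{Q_0}\le(m+1)/\sqrt2+1$.*

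*(c) If $R_0$ is cube-free and $Q$ is within one step of every $P\in F_Q$, then*

$$D_Q=m+1-\kappa_Q/2,\qquad M_Q=1.\tag{2.6}$$

*(d) If $Q_0,Q\subset\mathcal W$, then (A) and the hypotheses of (c) hold automatically. Each $P\in F_Q$ is then a mirror image $P_0(t_1^{\pm1},t_2^{\pm1})$.*

Parts (a), (c), and (d) are proved in Appendix II, and part (b) in Appendix III.

*Comments.* (1) Theorem 2 of [1] corresponds to $D_Q=m+1$, $M_Q=1$. (Equation (2.9) there prints $2m\ln N$, but its derivation and the rule (3.13) give $m\ln N$.) By part (a), that expansion is valid exactly when $\kappa_Q=0$.

(2) In (2.6), a direction in which the information vanishes costs half a parameter. Computing $\kappa(P,Q)$ requires only the rank of a matrix.

**EXAMPLE 1.** Symmetric weights. Suppose that $P_0=P_0^*$ has no repeated factor, $Q=Q_0$, and (A) holds. The kernel of $L_{P_0}$ consists of the $\delta$ with $\delta^*=-\delta$, so it has dimension $m/2$. Any other $P\in F_Q$ has the same box, since $R_0$ determines the side lengths. It also has $\kappa(P,Q)\le(m+1)/2$, by Lemma 5. Since $m$ is even,

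$$D_Q=\tfrac34m+1.$$

The isotropic four-neighbor model has $D_Q=4$ in place of $5$. A symmetric eight-neighbor model has $D_Q=7$ in place of $9$.

## 3. DECISION RULES

Let $\mathcal Q$ be a fixed finite family of classes with positive prior probabilities. Assume that (A) holds for each class and that at least one is correct. The *Bayes rule* maximizes $\Pr(Q)\,p(z|Q)$. The *simplified rule* of [1] maximizes $\hat\ell_Q-|Q|\ln N$. By Theorem 1, the latter selects a correct class of the least size $m_*$ with probability tending to one.

**THEOREM 3.** *With probability tending to one, the class $\hat Q$ selected by the Bayes rule has the following properties.*

*(a) It is correct, it minimizes $D_Q$ among correct classes, and $|\hat Q|+1<\sqrt2\,(m_*+1)$.*

*(b) If $R_0$ is cube-free and $\mathcal Q$ is closed under taking subsets, then $\hat Q\cup\{0\}$ is exactly the support of a spectral factor $P$. Writing $Q_P=\operatorname{supp}P\setminus\{0\}$, this factor minimizes $|Q_P|-\kappa(P,Q_P)/2$ over $\bigcup_{Q\in\mathcal Q}F_Q$.*

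*(c) If $\mathcal Q$ consists of all subsets of $\mathcal W$ and $Q_0\subset\mathcal W$, then $\hat Q$ is $Q_0$ or a mirror image of it.*

*Proof.* Part (a) follows from Theorem 1 and (2.5).

For (b), let $Q$ be correct and let $P\in F_Q$ attain $D_Q$. Write $\tau_{\mathbb C}$ for the complex threshold of Appendix II. If $Q\ne Q_P$, then fact (T2), Lemma 4, and Lemma 3 give, in that order,

$$D_Q=\tau(P,Q)\ge\tau_{\mathbb C}(P,Q)>\tau_{\mathbb C}(P,Q_P)=\tau(P,Q_P)\ge D_{Q_P}.$$

Hence a minimizing class equals $Q_P$. Lemma 3 also gives $\tau(P,Q_P)=|Q_P|+1-\kappa(P,Q_P)/2$ for every spectral factor, which proves (b).

Part (c) follows from (b) and Theorem 2(d). ∎

*Comments.* (1) Mirror images with the same spectrum define the same Gaussian field, so no rule can separate them.

(2) Under the hypotheses of Theorem 2(c), the correct charge can be estimated from the image. For each $P\in\Theta_Q$ with $\ell(PP^*)\ge\hat\ell_Q-\ln N$, count the singular values of $L_P$ below $1/\ln N$. Let $\hat\kappa_Q$ be the largest count.

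With probability tending to one, the set of these $P$ contains $F_Q$. By (I.1), (I.2), and Lemmas 1 and 3, it also lies within $O(N^{-1/4})$ of $F_Q$. Singular values are Lipschitz in $P$, so $\Pr(\hat\kappa_Q=\kappa_Q)\to1$. Consequently

$$\ln p(z|Q)=\hat\ell_Q-(m+1-\hat\kappa_Q/2)\ln N+O_p(1).$$

## 4. PROPERTIES OF THE BAYES RULE

*Parsimony.* The Bayes rule need not select the smallest correct class.

**EXAMPLE 2.** Let $G=1+\theta(t_1+t_2)$ with $\theta\ne0$ small. Let $R_0=(GG^*)^2$, which is cube-free, and let $\mathcal Q$ contain all neighborhoods in the $5\times5$ window. The spectral factors are $G^2$, $G^{*2}$, and $GG^*$.

The first two have five neighbors and $\kappa=0$ (Section 5), so they cost $6\ln N$. The third has six neighbors and $\kappa=3$, so it costs $5.5\ln N$. With probability tending to one, the simplified rule selects a one-sided class and the Bayes rule selects the larger bilateral class.

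*Consistency.* In Example 2 every selected neighbor has a nonzero weight. Without the cube-free condition, even this can fail.

**THEOREM 4.** *For each integer $k\ge7$ there is a field with $|Q_0|=9k+2$ and $(0,1)\notin Q_0$ such that, for $Q_1=Q_0\cup\{(0,1)\}$,*

$$F_{Q_0}=F_{Q_1}=\{P_0\},\qquad D_{Q_0}-D_{Q_1}\ge k/6-1>0.$$

*Among all subsets of $Q_1$, and for any continuous positive priors, the Bayes rule selects $Q_1$ and the simplified rule selects $Q_0$, with probability tending to one.*

The proof is in Appendix IV.

*Comments.* (1) The extra neighbor has weight zero in the only model of class $Q_1$ that represents the field. Nevertheless, the log posterior odds in its favor are at least $(k/6-1)\ln N+O_p(1)$.

(2) The Bayes rule still minimizes the error averaged over the prior, because the field is exceptional. But it is not pointwise consistent, whereas the simplified rule is.

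## 5. SPECIAL CASES (ONE-SIDED AND ROW NEIGHBORHOODS)

Suppose that all points of $Q$ are lexicographically positive, or that all are negative. For $P\in\Theta_Q$, the geometric series for $1/P$ shows that $\delta/P$ has a one-sided Fourier series. The equation $L_P\delta=0$ says that $\delta/P=-(\delta/P)^*$, and so it forces $\delta=0$. Thus $\kappa_Q=0$, and under (A) the expansion of [1] is valid for correct one-sided classes.

Now let $Q=\{(j,0):-b\le j\le a,\ j\ne0\}$ with $a,b\ge0$. Each $P\in F_Q$ has winding number zero in $t_1$, so

$$P=c\,U(t_1)W(1/t_1),\qquad c>0,\quad U(0)=W(0)=1,$$

where $\deg U\le a$, $\deg W\le b$, and neither polynomial vanishes in the closed unit disk. Put $u(x)=x^aU(1/x)$ and $w(x)=x^bW(1/x)$. For each distinct complex zero $\zeta$ of $uw$, let $\alpha_\zeta$ and $\beta_\zeta$ be its multiplicities in $u$ and $w$. Define

$$\omega_\zeta=\binom{\alpha_\zeta+1}2+\binom{\beta_\zeta+1}2,\qquad\Lambda(\omega,J)=\min_{1\le j\le J}\Big(\frac\omega j+\frac{j-1}2\Big).$$

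**THEOREM 5.** *For such a row neighborhood and every $P\in F_Q$,*

$$\tau(P,Q)=1+\sum_\zeta\Lambda(\omega_\zeta,\alpha_\zeta+\beta_\zeta).$$

*Moreover, $\mu(P,Q)-1$ is the number of $\zeta$ for which $\operatorname{Im}\zeta\ge0$, $\alpha_\zeta\beta_\zeta>0$, and $\omega_\zeta$ is a triangular number.*

The proof is in Appendix III. For example, take $P_0=(1+\theta t_1)^a(1+\theta/t_1)^a$ with $\theta\ne0$ small, and $b=a$. For $a=2$ we get $D_Q=4$ and $M_Q=2$, so the $\ln\ln N$ term in (2.4) does occur. For $a=3$ we get $D_Q=27/5$, which is less than the value $11/2$ in (2.6). Thus the cube-free condition cannot be omitted from Theorem 2(c).

## 6. DISCUSSION

For the eight-neighbor window of [1], the marginal likelihood is now known up to a term bounded in probability, at every true parameter. The Bayes rule is consistent there up to mirror images. In larger windows singularity can remove almost the fraction $1-1/\sqrt2$, or about 29 percent, of the nominal charge, but never more. It can also reverse the order of two nested classes.

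The results concern a fixed field and a fixed finite family of classes. We do not treat spectral factors on the boundary of $\Theta_Q$. Outside the cases evaluated above, we have bounded $D_Q$ but not determined it. White noise fitted in a large square window is one such case.

## APPENDIX I

We prove Theorem 1. For fixed $k\in\mathbb Z^2$ put

$$\xi_k=N^{-1}\sum_\lambda e^{ik\cdot\lambda}\big(|z(\lambda)|^2-1/R_0(e^{i\lambda})\big).$$

The sum $\sum_\lambda e^{ik\cdot\lambda}|z(\lambda)|^2$ equals $\sum_sy(s)y(s+k\bmod N)$. Only $O(N)$ of these pairs wrap around the grid, so its mean is $N^2\gamma(k)+O(N)$, where $\gamma$ is the covariance function. The Riemann sum $\sum_\lambda e^{ik\cdot\lambda}/R_0$ is also $N^2\gamma(k)+O(N)$. For the periodic field the mean equals this sum exactly.

In both cases we have a quadratic form of norm at most one in $N^2$ Gaussian variables whose covariance matrix has norm at most $\max1/R_0$. Its variance is $O(N^2)$. Hence $\xi_k=O_p(1)$.

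Write $R=R_0+\Delta$, where $\Delta$ is symmetric and supported in a fixed finite set. Let $\xi$ collect the corresponding $\xi_k$. Then

$$\ell(R)-\ell(R_0)=\frac12\sum_\lambda\Big[\ln\Big(1+\frac\Delta{R_0}\Big)-\frac\Delta{R_0}\Big]-\frac N2\sum_k\Delta_k\xi_k.$$

For large $N$ we have $\sum_\lambda\Delta^2=N^2\|\Delta\|^2$. So there are $r,c,C>0$ such that, for $\|\Delta\|\le r$,

$$-CN^2\|\Delta\|^2-C\|\xi\|^2\le\ell(R)-\ell(R_0)\le-cN^2\|\Delta\|^2+C\|\xi\|^2.\tag{I.1}$$

The function $\ell$ is concave on $\{R\ge0\}$. Apply (I.1) where the segment from $R_0$ to $R$ crosses $\|\Delta\|=r$. With probability tending to one, this gives

$$\sup_{\|\Delta\|\ge r}\ell(R)\le\ell(R_0)-cr^2N^2/2.\tag{I.2}$$

The same holds for any smaller fixed $r$.

The constant term of $PP^*$ is $\|P\|^2$. Hence the sets $\{P\in\overline\Theta_Q:\|PP^*-R_0\|\le r\}$ are compact, and they decrease to $F_Q$. If $F_Q$ is empty, (I.2) finishes the proof.

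Otherwise (I.1) and (I.2) give $\hat\ell_Q=\ell(R_0)+O_p(1)$. By (I.2), the integral (2.2) outside small balls about the points of $F_Q$ is at most $e^{\ell(R_0)-c'N^2}$. On each ball, (A) implies that the prior lies between positive constants. Let $v(\varepsilon)$ be the volume of $\{\|\Phi_P\|\le\varepsilon\}$ in the ball. For any $b>0$,

$$\int e^{-bN^2\|\Phi_P(\delta)\|^2}d\delta=\int_0^\infty v(x/N)\,2bx\,e^{-bx^2}dx\asymp N^{-\tau}(\ln N)^{\mu-1}.$$

Use both sides of (I.1) and sum over $F_Q$ to obtain (2.4). ∎

## APPENDIX II

We prove Theorem 2(a), (c), and (d). Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and put $d=\dim_{\mathbb R}\mathbb K$. We use three standard facts about a nonzero polynomial map $g$ on $\mathbb K^n$ with $g(0)=0$.

**(T1)** In a sufficiently small ball, $\{\|g\|\le\varepsilon\}$ has volume $\asymp\varepsilon^{d\tau_{\mathbb K}}(\ln1/\varepsilon)^{\mu-1}$ for some $\tau_{\mathbb K}>0$ and some integer $\mu\ge1$ [8, Chap. 7]. The number $\tau_{\mathbb C}$ is the log canonical threshold [15, Theorem 1.2]. It follows from the volume description that thresholds depend only on the local ideal of $g$, do not decrease when the ideal grows, and are invariant under analytic coordinate changes. It also follows that $\tau_{\mathbb K}$ and $\mu-1$ add for maps in disjoint variables.

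**(T2)** If $g$ has real coefficients, then $\tau_{\mathbb R}\ge\tau_{\mathbb C}$. Indeed, take a log resolution of the ideal defined over $\mathbb R$. Both thresholds are minima of the same ratios attached to its divisors, but only divisors with real points enter the real minimum. See [15, Theorem 1.1] and [16, §2.3].

**(T3)** If $g_a(x)$ is polynomial in $(a,x)$ and $g_a(0)=0$ for all $a$, then $\tau_{\mathbb C}(g_a)\ge\tau_{\mathbb C}(g_0)$ for all $a$ near $0$. This is the semicontinuity theorem of Varchenko; see [17] and [15, Property 1.24].

Using (T3) to bound a threshold by degenerating its ideal is a standard device; see, for example, [18]. We extend $*$ complex linearly, and write $\tau_{\mathbb K}(P,Q)$ for the threshold of $\Phi_P$ on $V_Q\otimes\mathbb K$. The first lemma is essentially the second-order case of the formula in [14].

**LEMMA 1.** *Let $P\in F_Q$ and $\kappa=\kappa(P,Q)$. Then $\tau_{\mathbb K}(P,Q)\le m+1-\kappa/2$. Suppose also that, over $\mathbb K$,*

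$$L_P\delta=0\ \text{ and }\ \delta\delta^*\in\operatorname{im}L_P\quad\Longrightarrow\quad\delta=0.\tag{II.1}$$

*Then equality holds, $\mu=1$, and $\|\Phi_P(\delta)\|\ge c\|\delta\|^2$ near $0$.*

*Proof.* Write $\delta=x+y$, with $y\in\ker L_P$ and $x$ in a fixed complement. Then

$$\Phi_P(\delta)=L_Px+yy^*+O\big(\|x\|(\|x\|+\|y\|)\big).$$

Thus $\|\Phi_P\|\le C(\|x\|+\|y\|^2)$, which gives the upper bound. The map $L_Px+yy^*$ is homogeneous when $x$ has weight 2 and $y$ has weight 1. Under (II.1) it vanishes only at the origin. By compactness its norm is $\asymp\|x\|+\|y\|^2$, and the remainder is of smaller order. ∎

**LEMMA 2.** *Define $g=(c_1,\dots,c_J)$ in either of the following ways.*

*(i) Over $\mathbb R$ or $\mathbb C$, let $U$ and $W$ have constant term 1 and degrees at most $\alpha$ and $\beta$, and put $UW=1+\sum c_js^j$. Here $J=\alpha+\beta\ge1$ and $\omega=\binom{\alpha+1}2+\binom{\beta+1}2$.*

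*(ii) Over $\mathbb C$, let $f$ have constant term 1 and degree at most $J\ge1$, and put $f(s)f(-s)=1+\sum c_js^{2j}$. Here $\omega=J(J+1)/4$.*

*The variables are the nonconstant coefficients of $U,W$, or of $f$. Then $g$ has threshold $\Lambda(\omega,J)$ at the origin. We have $\mu=2$ if $\omega=j(j+1)/2$ for some $1\le j<J$, and $\mu=1$ otherwise.*

*Proof.* Put $h=1$ in case (i) and $h=2$ in case (ii). Give a coefficient of $s^i$ weight $i$. The weights of the variables $x$ sum to $h\omega$, and $c_j$ is homogeneous of weight $hj$.

*Step 1.* We claim that at each $x\ne0$ there is a first index $j$ with $c_j(x)\ne0$, and that $\nabla c_1,\dots,\nabla c_{j-1}$ are independent there.

Write $UW$, or $f$, as $\prod_{i=1}^J(1-r_is)$, allowing $r_i=0$. Then $1+\sum c_jX^j=\prod(1-r_i^hX)$. Some $r_i$ is nonzero, so the first index $j$ exists. By Newton's identities, the power sums $p_l=\sum_ir_i^{hl}$ vanish for $1\le l<j$.

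The $r_i^h$ must therefore take at least $j$ distinct nonzero values. Otherwise these equations would contain an invertible Vandermonde system forcing their multiplicities to vanish. It follows that the matrix $\partial p_l/\partial r_i=hl\,r_i^{hl-1}$, $l<j$, has rank $j-1$. These $p_l$ are polynomials in $c_1,\dots,c_{j-1}$, and $x$ is a polynomial function of the $r_i$. The chain rule proves the claim.

The first index can equal $J$: take $\prod(1-r_i^hX)=1-X^J$. This is possible over $\mathbb R$ in case (i), because $1-X^J$ has a real divisor of every degree up to $J$.

*Step 2.* Let $\Sigma=\{1/2<\max_i|x_i|^{1/w_i}\le1\}$, where the $w_i$ are the weights. Its weighted dilates by $r=1,\frac12,\frac14,\dots$ partition a punctured neighborhood of $0$. The part of $\{\max|c_j|\le\varepsilon\}$ in the dilate by $r$ has volume $r^{dh\omega}$ times that of

$$\{x\in\Sigma:\ |c_j(x)|\le\eta_j\text{ for all }j\},\qquad\eta_j=\varepsilon r^{-hj}.\tag{II.2}$$

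Note that $\eta_1\le\dots\le\eta_J$.

Near a point of $\overline\Sigma$ with first index $j$, the functions $c_1,\dots,c_{j-1}$ are part of a coordinate system, and $|c_j|$ is bounded below. There the set (II.2) is empty unless $\eta_j\ge c$. In that case its volume is at most a constant times

$$\prod_{l=1}^J\min(1,\eta_l)^d.\tag{II.3}$$

By compactness, the whole set (II.2) obeys this bound and is empty unless $\eta_J\ge c$. A point in the interior of $\Sigma$ with first index $J$ shows that (II.3) is also a lower bound, up to a constant, once $\eta_J\ge C$.

Put $r^h=\varepsilon^\sigma$. The total volume is comparable to $\sum_\sigma\varepsilon^{dE(\sigma)}$, where

$$E(\sigma)=\omega\sigma+\sum_{l=1}^J(1-l\sigma)_+.$$

Here $\sigma\ge1/J$ runs over a grid of mesh $h\ln2/\ln(1/\varepsilon)$. Moving the endpoint by a bounded number of grid points changes the sum only by a bounded factor.

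The function $E$ is convex and piecewise linear, with $E(1/j)=\omega/j+(j-1)/2$. Its slope is $\omega-j(j+1)/2$ on $(1/(j+1),1/j)$ and $\omega$ on $(1,\infty)$. Pieces of nonzero slope contribute geometric series. A flat piece lies at the minimum and contributes $\asymp\ln(1/\varepsilon)$ equal terms. ∎

*Proof of Theorem 2(a).* The upper bound and the statement about $\kappa_Q=0$ follow from Lemma 1, since (II.1) is vacuous when $\kappa=0$. If $m=0$, then $D_Q=1$. So let $m\ge1$ and $P\in F_Q$.

Choose $v\in\mathbb Z^2$ such that the numbers $q\cdot v$, $q\in Q\cup\{0\}$, are distinct. Put $t(s)=(e^{sv_1},e^{sv_2})$. Since $P(1,1)>0$, we can expand

$$\delta(t(s))/P(t(s))=\sum_{k\ge0}x_ks^k.$$

The first $m+1$ derivatives of $\delta(t(s))$ at $0$ are $\sum_q\delta_q(q\cdot v)^k$, $0\le k\le m$. This is an invertible Vandermonde system, and division by $P(t(s))$ is an invertible triangular operation. Thus $x=(x_0,\dots,x_m)$ is a linear coordinate system on $V_Q\otimes\mathbb C$. For $k>m$ we have $x_k=l_k(x)$ with $l_k$ linear. Define

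$$f_a(s)=1+\sum_{k=0}^mx_ks^k+\sum_{k>m}a^k\,l_k(x_0,x_1/a,\dots,x_m/a^m)\,s^k.$$

Each coefficient is polynomial in $(a,x)$, and the last sum vanishes at $a=0$. Let $g_a$ consist of the coefficients of $s^0,s^2,\dots,s^{2m}$ in $f_a(s)f_a(-s)-1$.

For $a=1$,

$$f_1(s)f_1(-s)-1=\Phi_P(\delta)(t(s))/R_0(t(s)).$$

So the components of $g_1$ are linear combinations of those of $\Phi_P$. For $a\ne0$, the map $g_a$ differs from $g_1$ only by rescaling variables and components. For $a=0$, its first component is $x_0(2+x_0)$, and modulo $x_0$ the others form the map of Lemma 2(ii) with $J=m$. By (T1)–(T3),

$$\tau(P,Q)\ge\tau_{\mathbb C}(P,Q)\ge\tau_{\mathbb C}(g_1)\ge\tau_{\mathbb C}(g_0)=1+\Lambda\big(m(m+1)/4,\,m\big).$$

Since $\omega/j+j/2\ge\sqrt{2\omega}$, the right side is at least $\frac12+\sqrt{m(m+1)/2}$. This exceeds $(m+1)/\sqrt2$, because $\sqrt{m(m+1)}-m\ge\sqrt2-1>1-1/\sqrt2$. ∎

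**LEMMA 3.** *If $R_0$ is cube-free and $Q$ is within one step of $P\in F_Q$, then (II.1) holds over $\mathbb C$, and hence over $\mathbb R$. Thus $\tau(P,Q)=\tau_{\mathbb C}(P,Q)=m+1-\kappa(P,Q)/2$ and $\mu(P,Q)=1$.*

*Proof.* Suppose that $\delta\ne0$, $L_P\delta=0$, and $\delta\delta^*=L_P\eta$. Let an irreducible $H$ have multiplicity $\alpha\ge1$ in $P$ and $\beta$ in $P^*$, so that $\alpha+\beta\le2$. From $P\delta^*=-P^*\delta$ we get

$$\operatorname{ord}_H\delta^*=\operatorname{ord}_H\delta+\beta-\alpha.$$

If $\beta=0$, this gives $\operatorname{ord}_H\delta\ge\alpha$. Otherwise $\alpha=\beta=1$. Then $H$ divides $L_P\eta=\delta\delta^*$, and the two orders are equal, so $H$ divides $\delta$.

Hence $\delta=Pg$ for a Laurent polynomial $g$. It satisfies $g^*=-g$ and $-R_0g^2=L_P\eta$. Let $b_i$ be the width of the box of $P$ in direction $i$, and let $n_i\ge0$ be the highest exponent of $t_i$ in $g$. The highest exponent of $t_i$ in $R_0g^2$ is $b_i+2n_i$. In $L_P\eta$ it is at most $b_i+1$. Therefore $n_1=n_2=0$, and $g^*=-g$ forces $g=0$, a contradiction. ∎

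Theorem 2(c) follows at once.

*Proof of Theorem 2(d).* We use the familiar factorization argument for Fourier magnitudes [19]. Call a Laurent polynomial without zeros on the torus *centered* if it has winding number zero in both variables. Any polynomial without such zeros can be centered by a monomial factor, and spectral factors are centered. The winding number in $t_i$ lies between the lowest and highest exponents of $t_i$. Hence the box of a centered polynomial contains $0$. Boxes add under multiplication.

Suppose that $H^2$ divides $P_0$, with $H$ centered and nonconstant. The quotient is centered, so the box of $P_0$ reaches distance two from the origin. This is impossible for $Q_0\subset\mathcal W$. Thus $R_0$ is cube-free. Also, every $Q\subset\mathcal W$ is within one step of any polynomial with nonzero constant term.

Let $P\in F_Q$, and let $A$ be a centered greatest common divisor of $P$ and $P_0$. Write $P_0=AB$ and $P=AB'$. Then $BB^*=B'B'^*$, with $B$ and $B'$ coprime and centered. Hence $B'=\pm B^*$.

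Both $AB$ and $AB^*$ are supported in $[-1,1]^2$. So no variable occurs in both $A$ and $B$, and $AB^*$ is a mirror image of $P_0$. Positivity fixes the sign. Reflection preserves the inequality defining $\Theta_Q$, which proves (A). ∎

The next lemma is a strict form of the known restriction inequality [15, Property 1.17].

**LEMMA 4.** *If $Q'\subsetneq Q$ and $P\in F_{Q'}$, then $\tau_{\mathbb C}(P,Q)>\tau_{\mathbb C}(P,Q')$.*

*Proof.* Write $\delta=(x',x'')$, where $x''$ lists the coefficients on $Q\setminus Q'$. The argument showing that $F_Q$ is finite also shows that $0$ is an isolated complex zero of $\Phi_P$. By the Nullstellensatz, its local ideal contains every $(x''_i)^n$ for some $n$. Put

$$g_a=\big(\Phi_P(x',ax''),\ ((x''_i)^n)_i\big).$$

Its threshold is $\tau_{\mathbb C}(P,Q)$ for $a\ne0$, and $\tau_{\mathbb C}(P,Q')+|Q\setminus Q'|/n$ for $a=0$. Apply (T3). ∎

**LEMMA 5.** *For $P\in F_Q$, we have $2\kappa(P,Q)\le m+1$.*

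*Proof.* Order exponents lexicographically, and let $\max$ and $\min$ denote extreme exponents. If $\delta\ne0$ and $P\delta^*=-P^*\delta$, then

$$\max\delta+\min\delta=\max P+\min P.$$

Also $\delta(1,1)=0$, so $\max\delta>\min\delta$. Choose a basis of the kernel with distinct highest exponents. It gives $\kappa$ points of $Q\cup\{0\}$ above the midpoint of $\min P$ and $\max P$, and $\kappa$ points below it. ∎

## APPENDIX III

We prove Theorem 5 and Theorem 2(b). Write $t=t_1$.

We have $t^bP=cU(t)w(t)$. The two factors are coprime, since their zeros lie on opposite sides of the unit circle. Multiplication of coprime polynomials, with one factor monic of fixed degree, is a local analytic isomorphism. Thus $(c,u,w)$ are local coordinates on $V_Q$.

Put $T=UW$, so that $PP^*=c^2TT^*$. The map $(c,T)\mapsto c^2TT^*$ has injective derivative. Indeed, its logarithmic derivative is

$$2\dot c/c+\dot T/T+(\dot T/T)^*,$$

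and $\dot T/T$ is holomorphic in the closed disk and vanishes at $0$. Marking values at $P$ with a bar, we obtain

$$\|\Phi_P\|\asymp|c-\bar c|+\|uw-\bar u\bar w\|.$$

Now factor $u=\prod u_\zeta$ and $w=\prod w_\zeta$, with monic factors near $(x-\zeta)^{\alpha_\zeta}$ and $(x-\zeta)^{\beta_\zeta}$. By coprimality these factors are again local coordinates, and

$$\|uw-\bar u\bar w\|\asymp\max_\zeta\|u_\zeta w_\zeta-(x-\zeta)^{\alpha_\zeta+\beta_\zeta}\|.$$

After translating by $\zeta$ and reversing coefficients, each block is the map of Lemma 2(i). A real zero gives a block over $\mathbb R$. A conjugate pair gives one block over $\mathbb C$, whose volume exponent is $2\Lambda$. The volumes multiply, which gives the formula for $\tau$. Finally, $\omega_\zeta<\binom{\alpha_\zeta+\beta_\zeta+1}2$ exactly when $\alpha_\zeta\beta_\zeta>0$, which gives the formula for $\mu$. ∎

For Theorem 2(b), take $a=\lceil m/2\rceil$, $b=\lfloor m/2\rfloor$, and

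$$P_0=(1+\theta t)^a(1+\theta/t)^b$$

with $\theta>0$ small. Then $P_0\in\Theta_{Q_0}$, and $Q_0$ is the full row. Every spectral factor in this class has $uw=(x+\theta)^m$, so $F_{Q_0}=\{P_0\}$. Hence $D_{Q_0}=1+\Lambda(\omega,m)$, where $\omega=\lfloor(m+1)^2/4\rfloor$.

Choose $j\le m$ with $j(j-1)<2\omega\le j(j+1)$. Then $|j-\sqrt{2\omega}|<1$, and

$$\frac\omega j+\frac{j-1}2=\sqrt{2\omega}-\frac12+\frac{(j-\sqrt{2\omega})^2}{2j}\le\sqrt{2\omega}\le\frac{m+1}{\sqrt2}.\qquad∎$$

## APPENDIX IV

We prove Theorem 4. The idea is to arrange that the missing neighbor measures a positive definite quadratic form on the kernel of the information matrix.

*Construction.* Write $t=t_1$. For small $\theta>0$ put

$$H=(1+\theta t)^k,\qquad B_0=H^2H^*,\qquad\mathcal U=\operatorname{span}_{\mathbb R}\{t^j:-k\le j\le2k\}.$$

All $3k+1$ coefficients of $B_0$ are positive. For $C\in\mathcal U$ define

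$$\psi(C)=\frac1{2\pi}\int_0^{2\pi}\frac C{B_0}(e^{i\lambda})\,d\lambda-\frac{C(1)}{B_0(1)}.$$

Choose $E(t)$, with exponents in $[-2k-1,k+1]$, such that the constant term of $EC$ is $\psi(C)$ for every $C\in\mathcal U$. This fixes all but the two extreme coefficients of $E$.

The constant term of $EB_0$ is $\psi(B_0)=0$. Every other coefficient of $EB_0$ with exponent in $[-3k-1,3k+1]$ depends nontrivially on one of the two free coefficients. We choose these so that all such coefficients are nonzero. For small $\eta>0$ put

$$A=1+\eta\,t_2E(t_1),\qquad P_0=AB_0,$$

$$Q_1\cup\{0\}=\big([-k,2k]\times\{0\}\big)\cup\big([-3k-1,3k+1]\times\{1\}\big),$$

where the intervals consist of integers. Then $Q_0=Q_1\setminus\{(0,1)\}$ has $9k+2$ points. Taking first $\theta$ and then $\eta$ small ensures $P_0\in\Theta_{Q_0}$ and $|A-1|<1$ on the torus. For $C\in\mathcal U$, the product $AC$ lies in $V_{Q_1}$. It lies in $V_{Q_0}$ exactly when $\psi(C)=0$.

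*Spectral factors.* Let $P\in F_{Q_1}$, and fix $t_1$ on the unit circle. Both $P$ and $P_0$ are polynomials in $t_2$ with positive real part on the closed disk. They have equal modulus on its boundary, so their ratio does not depend on $t_2$. Thus $P=AB$, where $B\in\mathcal U$, $\operatorname{Re}B>0$ on the circle, and $BB^*=B_0B_0^*$.

It follows that $B=(1+\theta t)^i(1+\theta/t)^{3k-i}$ for some $i$. Membership in $\mathcal U$ forces $i=2k$. Hence $F_{Q_1}=\{P_0\}$. So (A) holds for all subsets of $Q_1$, and the only correct ones are $Q_0$ and $Q_1$.

*The kernel.* We use the following observation.

$$\text{If }\delta\in V_{Q_1}\text{ and }L_{P_0}\delta/R_0\text{ does not depend on }t_2,\text{ then }\delta=AC\text{ with }C\in\mathcal U.\tag{IV.1}$$

Indeed, the Fourier series of $\delta/P_0$ contains only nonnegative powers of $t_2$, and $L_{P_0}\delta/R_0=\delta/P_0+(\delta/P_0)^*$. The positive powers must therefore vanish. What remains is $C/B_0$, where $C$ is the part of $\delta$ free of $t_2$.

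Next,

$$L_{P_0}(AC)=AA^*HH^*(HC^*+H^*C).\tag{IV.2}$$

Since $H$ and $H^*$ are coprime, the kernel in $V_{Q_1}$ consists of the polynomials $AHg$, where $g=-g^*$ has exponents in $[-k,k]$. It has dimension $k$. The function $Hg/B_0=g/(HH^*)$ changes sign under $*$, so $\psi(Hg)=0$. Thus the whole kernel lies in $V_{Q_0}$.

*The class $Q_0$.* Let $\delta=AHg$ be real, and suppose that $\delta\delta^*=L_{P_0}\delta'$ with $\delta'\in V_{Q_0}$. By (IV.1), $\delta'=AC$ with $\psi(C)=0$. On the unit circle,

$$C/B_0+(C/B_0)^*=|g/(HH^*)|^2.$$

Take the mean of each side and subtract its value at $t=1$. The left side gives $2\psi(C)=0$. Since $g(1)=0$, the right side gives the mean of $|g/(HH^*)|^2$. Hence $g=0$, and (II.1) holds over $\mathbb R$. Lemma 1 yields

$$D_{Q_0}=9k+3-k/2.$$

*The class $Q_1$.* The map $C\mapsto HC^*+H^*C$ on $\mathcal U$ has rank $(3k+1)-k=2k+1$. It is therefore onto the symmetric Laurent polynomials with exponents in $[-2k,2k]$. A linear right inverse gives $C_g\in\mathcal U$, quadratic in $g$, with

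$$HC_g^*+H^*C_g=g^2.$$

By (IV.2), $L_{P_0}(AC_g)=-(AHg)(AHg)^*$. The second-order terms thus cancel, and

$$\Phi_{P_0}(AHg+AC_g)=O(\|g\|^3).$$

Let $x$ range over a complement of the kernel in $V_{Q_1}$, which has dimension $8k+4$. The map $(x,g)\mapsto x+AHg+AC_g$ is a local diffeomorphism at $0$. On the image of $\{\|x\|\le\varepsilon,\ \|g\|\le\varepsilon^{1/3}\}$ we have $\|\Phi_{P_0}\|=O(\varepsilon)$. Therefore

$$D_{Q_1}\le8k+4+k/3.$$

Subtracting gives $D_{Q_0}-D_{Q_1}\ge k/6-1$. The assertions about the two rules follow from Theorem 1. ∎

## REFERENCES

1. R. L. Kashyap, R. Chellappa, and N. Ahuja, Decision rules for choice of neighbors in random field models of images, *Computer Graphics and Image Processing* **15**, 1981, 301–318.
2. P. Whittle, On stationary processes in the plane, *Biometrika* **41**, 1954, 434–449.
3. G. Schwarz, Estimating the dimension of a model, *Ann. Statist.* **6**, 1978, 461–464.
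4. R. L. Kashyap and R. Chellappa, Estimation and choice of neighbors in spatial-interaction models of images, *IEEE Trans. Inform. Theory* **29**, 1983, 60–72.
5. C. Ji and L. Seymour, A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood, *Ann. Appl. Probab.* **6**, 1996, 423–443.
6. X. Guyon and J. Yao, On the underfitting and overfitting sets of models chosen by order selection criteria, *J. Multivariate Anal.* **70**, 1999, 221–249.
7. N. Verzelen, Adaptive estimation of stationary Gaussian fields, arXiv:0901.2212.
8. S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge Univ. Press, Cambridge, 2009.
9. S. Lin, Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, arXiv:1003.5338.
10. M. Drton and M. Plummer, A Bayesian information criterion for singular models, *J. Roy. Statist. Soc. B* **79**, 2017, 323–380.
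11. M. Aoyagi and S. Watanabe, Stochastic complexities of reduced rank regression in Bayesian estimation, *Neural Networks* **18**, 2005, 924–933.
12. M. Aoyagi, A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities, *Comm. Statist. Theory Methods* **39**, 2010, 2667–2687.
13. P. Zwiernik, An asymptotic approximation of the marginal likelihood for general Markov models, arXiv:1012.0753.
14. Y. Kurumadani, Learning coefficients in semi-regular models, arXiv:2406.02646; Real log canonical thresholds at non-singular points, arXiv:2408.13030.
15. M. Mustață, IMPANGA lecture notes on log canonical thresholds, arXiv:1107.2676.
16. M. Saito, On real log canonical thresholds, arXiv:0707.2308.
17. J.-P. Demailly and J. Kollár, Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds, *Ann. Sci. École Norm. Sup.* **34**, 2001, 525–556.
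18. T. de Fernex, L. Ein, and M. Mustață, Multiplicities and log canonical threshold, arXiv:math/0205171.
19. M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, *IEEE Trans. Acoust. Speech Signal Process.* **30**, 1982, 140–154.
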